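# Sparse scaling of implicit Runge–Kutta finite element equations: polylogarithmic conditioning on anisotropic meshes with a maximum angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit Runge–Kutta (RK) integration of linear finite element diffusion equations is studied when diagonal scaling is replaced by scaling with a sparse rectangular matrix $Z$. Let the mesh have $N$ elements and satisfy a maximum angle condition in the metric of the inverse diffusion matrix. It is shown that for every time step there is a $Z$ with $O(N\log^2N)$ nonzero entries that reduces the condition number of the implicit Euler system to $O(\log^2N)$. The constants depend only on the dimension and the angle bound, and no mesh hierarchy is needed. The result extends to the coupled stage system of every RK method whose matrix has eigenvalues with positive real parts. A randomized construction gives $O(\log^6N)$ entries per row and condition number $O(\log^5N)$. Its work is nearly linear, up to a factor logarithmic in the unscaled condition number.

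The proofs rest on a theorem that every symmetric positive definite, diagonally dominant M-matrix has such a factorized sparse approximate inverse. Two lower bounds are given. On quasi-uniform meshes with a fixed time step, a polylogarithmic condition number requires at least $cN\log N/\log\log N$ entries. Without the angle condition, $cN^{3/2}$ entries can be necessary for the Laplace operator in the plane.

**Keywords:** finite element method, anisotropic mesh, condition number, sparse approximate inverse, implicit Runge–Kutta method

## 1. Introduction

Anisotropic adaptive meshes save unknowns, but the algebraic systems they produce can be very ill-conditioned. We ask how much of this ill-conditioning can be removed by a sparse change of variables. We consider the linear finite element (FE) approximation and implicit Runge–Kutta (RK) integration of

$$
\partial_tu=\nabla\cdot(\mathbb D\nabla u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad u(\cdot,0)=u_0. \tag{1}
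$$

Here $\Omega\subset\mathbb R^d$ is a bounded polytopal domain, and $\mathbb D(\boldsymbol x)$ is bounded, symmetric and uniformly positive definite.

The simplest change of variables is diagonal scaling. Bank and Scott [1] analyze it on locally refined shape-regular meshes, and Kamenski, Huang and Xu [2] on anisotropic ones. For (1), Huang, Kamenski and Lang [3] identify three mesh-dependent factors in the condition number: the number $N$ of elements, the nonuniformity in the Euclidean metric, and the nonuniformity in the metric $\mathbb D^{-1}$. Jacobi scaling removes the Euclidean factor. The other two remain, and Jacobi scaling is already nearly optimal among diagonal scalings [4].

Better scalings are known when there is more structure. The hierarchical basis [5] and the BPX generating system [6] use nested shape-regular meshes, and their anisotropic variants [7] use tensor products. Owhadi [8] and Schäfer, Sullivan and Owhadi [9] obtain localized bases and sparse factors of the inverse for rough coefficients. Their constants depend on the ellipticity ratio and on the uniformity of the nodes. Factorized sparse approximate inverses [10, 11] can be computed on any mesh, but come without comparable bounds.

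Boman, Hendrickson and Vavasis [12] approximate FE matrices by diagonally dominant ones, for which nearly linear time solvers exist [13–15]. These solvers act through recursion, chains of matrix products, or triangular solves. They do not provide a single sparse factor of an approximate inverse.

The objective of this work is to show that such a factor exists for every symmetric positive definite, diagonally dominant M-matrix, with bounds that depend only on its order. To the best of our knowledge this is new. For FE equations it means that, under a maximum angle condition, one sparse scaling removes both nonuniformity factors and reduces the dependence on $N$ to $\log^2N$. Aspect ratios, grading and coefficient jumps are unrestricted. We also show that the sparsity is optimal up to logarithmic factors and that the angle condition cannot be dropped.

The main idea is to cut the columns of an inverse Cholesky factor into dyadic layers. Layers with large support have little energy, so few of them need to be kept. Truncation at dyadic levels goes back to Maz'ya [16]. Random elimination orders are used by Kyng and Sachdeva [15], and level sets of the potentials arising in an elimination by Schild, Rao and Srivastava [17]. The selection of layers relies on the theorem of Marcus, Spielman and Srivastava [18].

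Section 2 fixes the setting and Sect. 3 collects estimates for discrete potentials. The main results are in Sects. 4 and 5. Section 6 gives the lower bounds and Sect. 7 the conclusions.

## 2. Linear FE approximation, implicit RK integration and sparse scaling

Let $\mathcal T_h$ be a conforming simplicial mesh with $N$ elements and $n\ge2$ interior vertices, so that $n\le(d+1)N$. Let $V^h\subset H_0^1(\Omega)$ be the linear FE space. We identify its elements with their vectors of nodal values. The mass and stiffness matrices are given by

$$
u^TMu=\int_\Omega u^2,\qquad u^TAu=\sum_{K\in\mathcal T_h}|K|\,\nabla u|_K^T\,\mathbb D_K\nabla u|_K,
$$

where $\mathbb D_K$ is the average of $\mathbb D$ over $K$. The implicit Euler method and an $s$-stage RK method with coefficient matrix $\Gamma$ lead to the matrices

$$
S=M+\Delta t\,A,\qquad \mathbb A=I_s\otimes M+\Delta t\,\Gamma\otimes A .
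$$

A *scaling* is a matrix $Z\in\mathbb R^{n\times m}$ of rank $n$. Its columns form a generating system of $V^h$, and $\operatorname{nnz}(Z)$ is its number of nonzero entries. We set

$$
\kappa_Z(S)=\frac{\lambda_{\max}(ZZ^TS)}{\lambda_{\min}(ZZ^TS)} .
$$

This is also the ratio of the extreme nonzero eigenvalues of $Z^TSZ$. It governs the conjugate gradient method preconditioned by one multiplication with $Z^T$ and one with $Z$. Jacobi scaling is the case $Z=\operatorname{diag}(S)^{-1/2}$.

For an edge vector $e$ of $K$, let $t_e=\mathbb D_K^{-1/2}e/|\mathbb D_K^{-1/2}e|$. The *angle factor* of the mesh is

$$
\chi=\max_{K\in\mathcal T_h}\ \lambda_{\min}\Big(\sum_{e\subset K}t_et_e^T\Big)^{-1}. \tag{2}
$$

Boundedness of $\chi$ is Jamet's form [19] of the maximum angle condition, taken in the metric $\mathbb D_K^{-1}$. A triangle whose largest angle in this metric is $\vartheta$ contributes at most $(1-|\cos\vartheta|)^{-1}$. In particular, right triangles of any aspect ratio contribute at most one.

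Inequalities between symmetric matrices refer to the positive semidefinite order. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ depend only on $d$.

## 3. Preliminary estimates on discrete potentials

We call $L\in\mathbb R^{n\times n}$ an *SDDM matrix* if it is symmetric positive definite, $L_{xy}\le0$ for $x\ne y$, and $L\mathbf 1\ge0$. The first lemma is an elementwise comparison of the kind used in [12]. Let $M_D$ be the diagonal part of $M$.

**Lemma 3.1.** *The matrix $L$ defined by*

$$
u^TLu=u^TM_Du+\Delta t\sum_K|K|\sum_{e\subset K}\frac{(e\cdot\nabla u|_K)^2}{e^T\mathbb D_K^{-1}e} \tag{3}
$$

*is an SDDM matrix and satisfies $cL\le S\le C\chi L$. Consequently, $\kappa_Z(S)\le C\chi\,\kappa_Z(L)$ for every scaling $Z$.*

*Proof.* Each $e\cdot\nabla u|_K$ is a difference of two nodal values, so $L$ is an SDDM matrix. The inner sum in (3) equals $\sum_e(t_e\cdot\mathbb D_K^{1/2}\nabla u)^2$. It therefore lies between $\chi^{-1}$ and $d(d+1)/2$ times $\nabla u^T\mathbb D_K\nabla u$. Finally, $\frac12M_D\le M\le(1+\frac d2)M_D$ by [3, Lemma 3.1], and taking the trace in (2) gives $\chi\ge2/(d+1)$. ∎

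In the rest of this section, $L$ is any SDDM matrix, indexed by $V=\{1,\dots,n\}$. We add a ground vertex $0$, at which all vectors vanish. Set $a_{xy}=-L_{xy}$ for distinct $x,y\in V$, and $a_{x0}=(L\mathbf 1)(x)$. With sums over $V\cup\{0\}$,

$$
(Lu)(x)=\sum_ya_{xy}\big(u(x)-u(y)\big),\qquad
\mathcal E(u,u'):=u^TLu'=\sum_{\{x,y\}}a_{xy}\big(u(x)-u(y)\big)\big(u'(x)-u'(y)\big).
$$

We write $\mathcal E(u)=\mathcal E(u,u)$.

For $U\subset V$ and $v\in U$, the *potential* $\psi_v=\psi_v^U$ is defined by

$$
\psi_v(v)=1,\qquad \psi_v=0\ \text{ on }U\setminus\{v\},\qquad L\psi_v=0\ \text{ on }V\setminus U .
$$

Its *capacity* is $c_v=\mathcal E(\psi_v)=(L\psi_v)(v)$. The discrete maximum principle gives

$$
\psi_v\ge0,\qquad \sum_{v\in U}\psi_v\le1 . \tag{4}
$$

In particular, $L\psi_v\le0$ away from $v$. For $\delta>0$ we use the truncation

$$
T_\delta(t)=(t-\delta)_+-(t-2\delta)_+\in[0,\delta],
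$$

applied to vectors entrywise.

**Lemma 3.2.** *For every $u\in\mathbb R^n$ and $\delta>0$,*

$$
\|LT_\delta(u)\|_1\le4\sum_{x:\,u(x)>\delta}(Lu)_+(x). \tag{5}
$$

*For $0<\delta\le\frac12$, every potential satisfies*

$$
\|LT_\delta(\psi_v)\|_1\le4c_v,\qquad \mathcal E(T_\delta(\psi_v))\le\delta c_v,\qquad \mathcal E(\min\{\psi_v,\delta\})\le\delta c_v . \tag{6}
$$

*Proof.* Let $t>0$ and $u'=(u-t)_+$. If $u(x)\le t$, then $(Lu')(x)\le0$. If $u(x)>t$, then $u'(x)-u'(y)\le u(x)-u(y)$ for all $y$, so $(Lu')(x)\le(Lu)(x)$. The entries of $Lu'$ sum to $(L\mathbf 1)^Tu'\ge0$, so $\|Lu'\|_1$ is at most twice the sum of the positive entries. Taking $t=\delta$ and $t=2\delta$ proves (5) and the first bound in (6).

If $f$ is nondecreasing and 1-Lipschitz with $f(0)=0$, then comparison edge by edge gives

$$
\mathcal E(f(\psi_v))\le\mathcal E(f(\psi_v),\psi_v)=f(1)c_v .
$$

This proves the other two bounds. ∎

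**Lemma 3.3.** *Let $y_\alpha\in\mathbb R^n$ and $\pi_\alpha\ge0$. If $\sum_\alpha\pi_\alpha\|Ly_\alpha\|_1|y_\alpha(x)|\le\Lambda$ for all $x$, then $\sum_\alpha\pi_\alpha y_\alpha y_\alpha^T\le\Lambda L^{-1}$.*

*Proof.* Every row of $\big(\sum_\alpha\pi_\alpha y_\alpha y_\alpha^T\big)L$ has $\ell^1$ norm at most $\Lambda$. Hence its spectral radius is at most $\Lambda$. ∎

From now on,

$$
H=\sum_{k=1}^n\frac1k,\qquad J=\lceil\log_2(4n)\rceil .
$$

The set $U$ is random: its size is $k$ with probability $1/(kH)$, and it is uniformly distributed given its size. Thus $\mathbb E|U|=n/H$.

**Lemma 3.4.** *It holds that $L^{-1}=H\,\mathbb E\sum_{v\in U}\psi_v\psi_v^T/c_v$.*

*Proof.* Fix an ordering $v_1,\dots,v_n$ of $V$, and let $\phi_k$ be the potential of $v_k$ for the set $\{v_1,\dots,v_k\}$. For $j<k$, the vector $L\phi_j$ is supported in $\{v_1,\dots,v_j\}$, where $\phi_k$ vanishes. The $\phi_k$ are therefore $L$-orthogonal, and

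$$
L^{-1}=\sum_k\phi_k\phi_k^T/\mathcal E(\phi_k).
$$

Now average over all orderings. The set $\{v_1,\dots,v_k\}$ is uniform among the sets of size $k$, and $v_k$ is uniform in it. ∎

We cut the potentials into the layers $\psi_{v,i}=T_{2^{-i}}(\psi_v)$, $1\le i\le J$, and define

$$
F=H\,\mathbb E\sum_{v\in U}\sum_{i=1}^J\frac{\psi_{v,i}\psi_{v,i}^T}{c_v}. \tag{7}
$$

The layer $\psi_{v,i}$ has support $\{\psi_v>2^{-i}\}$. By (4) and a geometric series,

$$
\sum_{v\in U}\sum_{i=1}^J2^{-i}\,\mathbf 1_{\{\psi_v(x)>2^{-i}\}}\le2\qquad\text{for all }x. \tag{8}
$$

The next lemma is the key estimate. It says that $F$ is close to $L^{-1}$, and that its layers have small supports when they are weighted by their energy.

**Lemma 3.5.** *It holds that*

$$
\frac1{4J}L^{-1}\le F\le4H\,L^{-1} \tag{9}
$$

*and*

$$
H\,\mathbb E\sum_{v\in U}\sum_{i=1}^J\frac{\mathcal E(\psi_{v,i})}{c_v}\operatorname{nnz}(\psi_{v,i})\le2Hn . \tag{10}
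$$

*Proof.* We have $\psi_v=\sum_i\psi_{v,i}+\rho_v$ with $\rho_v=\min\{\psi_v,2^{-J}\}$. Hence $\sum_{v,i}\psi_{v,i}\le1$ by (4). The upper bound in (9) follows from (6) and Lemma 3.3.

For the lower bound, the Cauchy–Schwarz inequality and (6) give

$$
\psi_v\psi_v^T\le2J\sum_i\psi_{v,i}\psi_{v,i}^T+2\rho_v\rho_v^T,\qquad
\rho_v\rho_v^T\le\mathcal E(\rho_v)L^{-1}\le2^{-J}c_vL^{-1}.
$$

Inserting this into Lemma 3.4 yields

$$
L^{-1}\le2JF+2n2^{-J}L^{-1}\le2JF+\tfrac12L^{-1}.
$$

Finally, (10) follows from $\mathcal E(\psi_{v,i})\le2^{-i}c_v$ by summing (8) over $x$. ∎

The next lemma reduces the number of terms in (7). The repeated halving is taken from Nitzan, Olevskii and Ulanovskii [20]. We keep track of a cost as well.

**Lemma 3.6.** *Let $F=\sum_\alpha y_\alpha y_\alpha^T\in\mathbb R^{n\times n}$ be a positive definite finite sum with all $y_\alpha\ne0$. Set*

$$
\Sigma=\sum_\alpha\operatorname{nnz}(y_\alpha)\,y_\alpha^TF^{-1}y_\alpha .
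$$

*Then there is a matrix $Z$ with at most $Cn$ columns such that $\frac12F\le ZZ^T\le2F$ and $\operatorname{nnz}(Z)\le C\Sigma$. The constant $C$ is absolute.*

*Proof.* We use [18, Corollary 1.5]: if $\sum_ju_ju_j^T=I$ and $|u_j|^2\le\beta$, then the sum splits into two parts, each of norm at most $(2^{-1/2}+\beta^{1/2})^2$. For $\beta\le1$, twice either part then lies between $(1-5\sqrt\beta)I$ and $(1+5\sqrt\beta)I$.

Put $\ell_\alpha=y_\alpha^TF^{-1}y_\alpha$, so that $\sum_\alpha\ell_\alpha=n$. Choose $0<\eta\le\min\{10^{-4},\min_\alpha\ell_\alpha\}$. Split $y_\alpha y_\alpha^T$ into $\lceil\ell_\alpha/\eta\rceil\le2\ell_\alpha/\eta$ equal terms, and give each the cost $\operatorname{nnz}(y_\alpha)+\Sigma/n$. The total cost is at most $4\Sigma/\eta$.

Start with $F_0=F$. While $2^j\eta\le10^{-4}$, apply the quoted result to the terms of $F_j$, conjugated by $F_j^{-1/2}$. Keep the part of smaller total cost and multiply its terms by two. Their sum is $F_{j+1}$.

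As long as $F_j\ge\frac12F$, we may take $\beta_j=2^{j+1}\eta$. Since $\sum_j5\sqrt{\beta_j}<\frac12$, induction gives $\frac12F\le F_j\le2F$ for all $j$. At termination $2^j\eta>10^{-4}$, so the remaining cost is at most $4\cdot10^4\,\Sigma$. This bounds both the number of remaining vectors and their total number of nonzero entries. These vectors are the columns of $Z$. ∎

The last lemma is needed only for the construction in Sect. 4.2. Entropy is used for a related gradient estimate in [21].

**Lemma 3.7.** *Let $v\in U$ and $\tau_{xy}=\sum_{w\in U\setminus\{v\}}|\psi_w(x)-\psi_w(y)|$. Then*

$$
\sum_{x\in V}\psi_v(x)\sum_ya_{xy}\tau_{xy}^2\le9c_v\ln(2n+2).
$$

*Proof.* For $x\in V\cup\{0\}$, let $p_x$ be the probability vector on $U\cup\{0\}$ with entries $\psi_w(x)$ for $w\in U$ and the remaining mass at $0$. Let $q_x$ be the mean of $p_x$ and the uniform distribution on $U\cup\{0\}$. Define

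$$
\theta(x)=\operatorname{Ent}(q_x)-\operatorname{Ent}(q_0),\qquad \operatorname{Ent}(q)=-\sum_wq(w)\ln q(w).
$$

Then $\theta$ vanishes on $U\cup\{0\}$. For $x\in V\setminus U$ we have $\sum_ya_{xy}(q_x-q_y)=0$. With the relative entropy $\operatorname{KL}$ and Pinsker's inequality, this gives

$$
(L\theta)(x)=\sum_ya_{xy}\operatorname{KL}(q_y\,\|\,q_x)\ge\frac18\sum_ya_{xy}\tau_{xy}^2 .
$$

The entries of the $q_y$ are at least $1/(2n+2)$, and $\|q_y-q_v\|_1=1-\psi_v(y)$. Hence $\theta(y)\le(1-\psi_v(y))\ln(2n+2)$. Since $\psi_v^TL\theta=\theta^TL\psi_v=0$, we obtain

$$
\sum_{x\in V\setminus U}\psi_v(x)(L\theta)(x)=\sum_ya_{vy}\theta(y)\le c_v\ln(2n+2).
$$

The remaining term $x=v$ contributes at most $c_v$, because $\tau_{vy}^2\le1-\psi_v(y)$. ∎

## 4. Conditioning of the implicit Euler system

### 4.1. Existence of a sparse scaling

**Theorem 4.1.** *Every SDDM matrix $L$ of order $n\ge2$ has a scaling $Z$ with at most $Cn$ columns such that*

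$$
\operatorname{nnz}(Z)\le C\,HJn,\qquad \kappa_Z(L)\le64\,HJ,
$$

*where $C$ is absolute. In particular, for every mesh, every $\mathbb D$ and every $\Delta t>0$, there is a scaling with*

$$
\operatorname{nnz}(Z)\lesssim N\log^2N,\qquad \kappa_Z(M+\Delta t\,A)\lesssim\chi\log^2N . \tag{11}
$$

*Proof.* The matrix (7) is the finite sum of $yy^T$ over the vectors

$$
y=\big(H\,\mathbb P(U)/c_v\big)^{1/2}\psi_{v,i}.
$$

By (9), $y^TF^{-1}y\le4J\,\mathcal E(y)$, so (10) gives $\Sigma\le8HJn$. Lemma 3.6 provides a matrix $Z$ of the stated size and sparsity with

$$
\frac1{8J}L^{-1}\le ZZ^T\le8H\,L^{-1}.
$$

Applying this to the matrix (3) and using Lemma 3.1 proves (11). ∎

With Jacobi scaling, the bound of [3] is $O(1+\Delta t\,N^{2/d})$ even for a mesh that is uniform in the metric $\mathbb D^{-1}$, and it grows with the nonuniformity in that metric. In (11), the element volumes, heights and aspect ratios, the extreme eigenvalues of $\mathbb D$, the domain and the time step do not appear. The interplay between the mesh and $\mathbb D$ enters only through the angles.

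**Remark 4.1.** If $A$ is itself an SDDM matrix, one can take $L=M_D+\Delta t\,A$, and $\chi$ disappears from (11). This covers all planar Delaunay meshes with $\mathbb D=I$.

**Remark 4.2.** Bound (11) holds for Lagrange elements of any fixed degree $p$, with constants depending on $p$. On polynomials of degree $p$, compare $\int_K(e\cdot\nabla u)^2$ with $|K|$ times the sum of squared differences over the edges of the Lagrange lattice parallel to $e$. These forms have the same kernel. Mapping to a reference simplex shows that they are equivalent uniformly in $K$, and likewise that $M$ is equivalent to $M_D$. Lemma 3.1 therefore carries over.

### 4.2. Construction of a sparse scaling

The proof of Lemma 3.6 gives no efficient algorithm, and there are too many potentials to compute them one by one. Instead, we compute a few sums of potentials with random signs, as in [22], and separate the layers by their sign patterns.

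Let $\kappa(L)$ be the spectral condition number of $L$, and set

$$
\varepsilon=\frac1{1000HJ},\qquad \mu=\frac{\varepsilon}{180HJ^2},\qquad r=J+1,\qquad \eta=\frac{\varepsilon}{nJ\kappa(L)} .
$$

One *round* consists of the following steps.

1. Draw $U$ as in Sect. 3. Independently draw $i$ uniformly from $\{1,\dots,J\}$, and set $\delta=2^{-i}$.
2. Put each $v\in U$ into a set $B$ independently with probability $\varepsilon\delta$. Draw independent uniform signs $\sigma_{vb}$ for $v\in B$ and $1\le b\le r$.
3. For each $b$, solve $Lg_b=0$ on $V\setminus U$, with $g_b(v)=\sigma_{vb}$ on $B$ and $g_b=0$ on $U\setminus B$. Any approximation with $\|\tilde g_b-g_b\|_\infty\le\eta$ is sufficient.
4. For $\sigma\in\{\pm1\}^r$, set $z_\sigma=T_\delta(\min_b\sigma_b\tilde g_b)$. Output the nonzero vectors $z_\sigma$, normalized to unit energy.

We have $z_\sigma(x)\ne0$ only if $\sigma$ is the sign pattern of $(\tilde g_b(x))_b$. The output vectors thus have disjoint supports, and Step 4 amounts to sorting the vertices by their sign patterns.

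**Theorem 4.2.** *Let $L$ be an SDDM matrix of order $n\ge2$. Let the columns of $Z$ be the outputs of $R=\lceil48\mu^{-1}\ln n\rceil$ independent rounds. Then every row of $Z$ has at most $R=O(\log^6n)$ nonzero entries. With probability at least $1-n^{-2}$, the matrix $Z$ has rank $n$ and*

$$
\kappa_Z(L)\le4/\mu=O(\log^5n).
$$

*For the matrix (3), this gives $\kappa_Z(M+\Delta t\,A)\lesssim\chi\log^5N$. The expected number of arithmetic operations is then $O(N\log^{C}N\,\log(2\kappa(L)))$.*

*Proof.* The bound on the rows follows from the disjointness of the supports. For one round, let

$$
X=\sum_{\sigma:\,z_\sigma\ne0}\frac{z_\sigma z_\sigma^T}{\mathcal E(z_\sigma)} .
$$

Each edge meets at most two supports. Thus $\mathcal E(\sum_\sigma\xi_\sigma z_\sigma)\le2\sum_\sigma\xi_\sigma^2\mathcal E(z_\sigma)$ for all coefficients $\xi_\sigma$, which means $X\le2L^{-1}$. We show next that

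$$
\mathbb EX\ge\mu L^{-1}. \tag{12}
$$

Fix $U$, $i$ and $v\in U$, and condition on $v\in B$. Since $g_b=\sum_{w\in B}\sigma_{wb}\psi_w$, we can write

$$
u:=\min_b\sigma_{vb}g_b=\psi_v+\zeta,\qquad
\zeta=\min_b\sum_{w\in B\setminus\{v\}}\sigma_{vb}\sigma_{wb}\psi_w .
$$

Set $\nu=\sum_{w\in B\setminus\{v\}}\psi_w$. Then $|\zeta|\le\nu$, and $\mathbb E\nu(x)\le\varepsilon\delta$ by (4). Given $B$, the $r$ sums defining $\zeta(x)$ are independent and symmetrically distributed. Hence $\zeta\le0$ everywhere, except with probability at most $n2^{-r}\le\frac18$.

Let $\varphi=(2/\delta)T_{\delta/2}(\psi_v)$. It equals one where $\psi_v\ge\delta$ and vanishes where $\psi_v\le\delta/2$. By (6), $\mathcal E(\varphi)\le2c_v/\delta$. Moreover,

$$
|\zeta(x)-\zeta(y)|\le\sum_{w\in B\setminus\{v\}}|\psi_w(x)-\psi_w(y)|,
$$

and the right side has expectation $\varepsilon\delta\tau_{xy}$. Every edge on which $\varphi$ varies has an endpoint where $2\psi_v/\delta>1$. The Cauchy–Schwarz inequality and Lemma 3.7 therefore give

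$$
\mathbb E|\mathcal E(\varphi,\zeta)|
\le\varepsilon\delta\Big(\frac{2c_v}\delta\Big)^{1/2}\Big(\frac{18c_v\ln(2n+2)}\delta\Big)^{1/2}
\le\frac{c_v}8 .
$$

By Markov's inequality, the event

$$
\mathcal G_v=\{\zeta\le0\ \text{ and }\ \mathcal E(\varphi,\zeta)\le c_v\}
$$

has conditional probability at least $\frac34$.

The vector $u$ is a minimum of vectors annihilated by $L$ on $V\setminus U$, so $Lu\ge0$ there. Also $(Lu)(v)\ge0$, since $u\le1=u(v)$. Thus $Lu\ge0$ on the support of $\varphi$. On $\mathcal G_v$ we have $\{u>\delta\}\subset\{\varphi=1\}$, and (5) yields

$$
\|LT_\delta(u)\|_1\le4\varphi^TLu=4\big(c_v+\mathcal E(\varphi,\zeta)\big)\le8c_v .
$$

Let $z$ be the computed vector $z_\sigma$ for the pattern $\sigma=(\sigma_{vb})_b$. It satisfies $\|z-T_\delta(u)\|_\infty\le\eta$, and hence

$$
\|L(z-T_\delta(u))\|_1\le n\lambda_{\max}(L)\eta\le\lambda_{\min}(L)\le c_v .
$$

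Put $f_{v,i}=\psi_{v,i}-z$. On $\mathcal G_v$ we conclude that

$$
\mathcal E(z)\le\|z\|_\infty\|Lz\|_1\le9\delta c_v,\qquad
\|Lf_{v,i}\|_1\le13c_v,\qquad
|f_{v,i}|\le\nu\,\mathbf 1_{\{\psi_v>\delta\}}+\eta . \tag{13}
$$

The contribution of this pattern to $X$ is therefore at least

$$
\frac{zz^T}{9\delta c_v}\ge\frac1{9\delta c_v}\Big(\frac12\psi_{v,i}\psi_{v,i}^T-f_{v,i}f_{v,i}^T\Big).
$$

On $\mathcal G_v$, no other $w\in B$ has the same pattern as $v$, since that would give $\zeta(w)=1$. We may thus add the contributions. Each $i$ has probability $1/J$, and $v\in B$ has probability $\varepsilon\delta$. It follows that

$$
\mathbb EX\ge\frac\varepsilon{9J}\Big(\frac3{8H}F-Q\Big),\qquad
Q=\mathbb E\sum_{v,i}\frac1{c_v}\,\mathbb E\big[\mathbf 1_{\mathcal G_v}f_{v,i}f_{v,i}^T\,\big|\,U,i,\,v\in B\big].
$$

Lemma 3.3, together with (13) and (8), gives

$$
Q\le13(2\varepsilon+nJ\eta)L^{-1}\le39\varepsilon L^{-1}.
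$$

By (9), we arrive at

$$
\mathbb EX\ge\frac\varepsilon{9J}\Big(\frac3{32HJ}-\frac{39}{1000HJ}\Big)L^{-1}\ge\mu L^{-1},
$$

which is (12).

We now use the matrix Chernoff bound [23, Theorem 1.1]. Suppose that independent $n\times n$ random matrices lie between $0$ and $2I$, and that their expectations sum to at least $\lambda I$. Then their sum is at least $\frac12\lambda I$, except with probability at most $ne^{-\lambda/16}$. Applied to the matrices $L^{1/2}XL^{1/2}$ of the $R$ rounds, this shows that

$$
\tfrac12R\mu L^{-1}\le ZZ^T\le2RL^{-1}
$$

with probability at least $1-n^{-2}$. The bound for $S$ follows from Lemma 3.1.

The work is dominated by $rR=O(\log^7n)$ systems with principal submatrices of $L$. A relative error $\eta'=\eta/\sqrt{n\kappa(L)}$ in the energy norm suffices for Step 3. The solver of [13] attains it in expected $O(\operatorname{nnz}(L)\log^Cn\,\log(1/\eta'))$ operations, and $\operatorname{nnz}(L)\lesssim N$ for the matrix (3). ∎

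**Remark 4.3.** The scaling depends on $\Delta t$. If the time step is changed by a factor between $1/\beta$ and $\beta$ and $Z$ is kept, then $\kappa_Z(S)$ grows at most by the factor $\beta$.

## 5. Conditioning of the coupled implicit RK system

The matrix $\mathbb A$ is in general nonsymmetric. As in [3], we measure a matrix $\mathbb B$ with positive definite symmetric part by

$$
\tilde\kappa(\mathbb B)=\frac{\sigma_{\max}(\mathbb B)}{\lambda_{\min}\big((\mathbb B+\mathbb B^T)/2\big)} .
$$

Then $j$ steps of GMRES reduce the residual at least by the factor $(1-\tilde\kappa^{-2})^{j/2}$ [24].

Assume that the eigenvalues of $\Gamma$ have positive real parts. By Lyapunov's theorem, there is a symmetric positive definite $W$ with $W\Gamma+\Gamma^TW=I_s$.

**Theorem 5.1.** *Let $Z$ be a scaling, let $G=ZZ^T$, and set*

$$
\hat{\mathbb A}=(W^{1/2}\otimes G^{1/2})\,\mathbb A\,(W^{-1/2}\otimes G^{1/2}).
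$$

*For every $\Delta t>0$, the symmetric part of $\hat{\mathbb A}$ is positive definite and*

$$
\tilde\kappa(\hat{\mathbb A})\le C_\Gamma\,\kappa_Z(M+\Delta t\,A),
$$

*where $C_\Gamma$ depends only on $\Gamma$. For the scaling of Theorem 4.1, $\tilde\kappa(\hat{\mathbb A})\lesssim C_\Gamma\,\chi\log^2N$.*

*Proof.* The symmetric part of $\hat\Gamma=W^{1/2}\Gamma W^{-1/2}$ equals $\frac12W^{-1}$. Let $\gamma>0$ be its smallest eigenvalue. Write $\hat M=G^{1/2}MG^{1/2}$, and define $\hat A$ and $\hat S$ in the same way. Then

$$
\hat{\mathbb A}=I_s\otimes\hat M+\Delta t\,\hat\Gamma\otimes\hat A .
$$

Its symmetric part is at least $\min\{1,\gamma\}\,I_s\otimes\hat S$. Its norm is at most $(1+\|\hat\Gamma\|_2)\lambda_{\max}(\hat S)$. The claim follows because $\hat S$ is similar to $GS$. ∎

**Remark 5.1.** GMRES for $\hat{\mathbb A}$ is equivalent to GMRES for $\mathbb A(I_s\otimes G)$ in the inner product given by $W\otimes G$. Square roots of $G$ are therefore not needed, and the same real matrix $Z$ serves all stages.

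## 6. Examples and lower bounds

We take $\mathbb D=I$ throughout this section.

### 6.1. Quasi-uniform meshes

In this subsection, constants may also depend on the shape regularity and quasi-uniformity of the mesh.

**Theorem 6.1.** *Let $\Omega=(0,1)^d$, and let the mesh be shape-regular and quasi-uniform. If $k\ge1$ and $Z$ is a scaling with $\operatorname{nnz}(Z)\le kN$, then*

$$
\kappa_Z(M+\Delta t\,A)\ge\frac1{Ck}\big(\min\{1,\Delta t\}\,N^{2/d}\big)^{c/k}.
$$

*Proof.* Let $h$ be the largest element diameter and $\kappa=\kappa_Z(S)$. With the $L^2$ inner product and norm, set

$$
\|u\|_E^2=\|\nabla u\|^2+\Delta t^{-1}\|u\|^2,\qquad \|f\|_*=\max_{0\ne u\in V^h}\frac{(f,u)}{\|u\|_E}.
$$

Regard the columns $z$ of $Z$ as FE functions. After multiplying $Z$ by a constant, we have

$$
\|f\|_*^2\le\sum_z(f,z)^2\le\kappa\|f\|_*^2,\qquad \|z\|_E^2\le\kappa,\qquad \sum_z|\operatorname{supp}z|\lesssim k . \tag{14}
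$$

Let $a=d(d+1)/2$. Let $\Lambda$ be a power of two in $[C_1\kappa k,2C_1\kappa k]$, where the constant $C_1$ will be taken large. Fix a power of two $\rho$ with $16h\le\rho\le\min\{1,\sqrt{\Delta t}\}$. Call a column *small* if $|\operatorname{supp}z|\le\Lambda^{-a}\rho^d$, *large* if $|\operatorname{supp}z|\ge\Lambda\rho^d$, and *medium* otherwise. We claim that the medium supports cover a volume of at least $2^{-d-2}$.

Suppose not. Divide $\Omega$ into $\rho^{-d}$ cubes $Q$ of side $\rho$, and let $Q'$ be the concentric cube of side $\rho/2$. For at least half of the cubes, the part $Y_Q$ of $Q'$ outside the medium supports has measure at least $|Q'|/2$. By (14), there are at most $\rho^{-d}/4$ large columns if $C_1$ is large. Hence there is a space $\mathcal F$ of dimension at least $\rho^{-d}/4$, consisting of combinations $f=\sum_Q\xi_Q\mathbf 1_{Y_Q}$ over these cubes, that is orthogonal to all medium and large columns.

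Interpolating a cutoff function gives $b_Q\in V^h$ that is supported in $Q$, equals one on $Q'$, and satisfies $\|b_Q\|_E^2\lesssim\rho^{d-2}$. Testing with $\sum_Q\xi_Qb_Q$ shows that

$$
\|f\|_*^2\gtrsim\rho^2\|f\|^2\qquad\text{for }f\in\mathcal F .
$$

Let $P$ be the $L^2$ projection onto piecewise constants on cubes of side $\rho/\Lambda$. Poincaré's inequality gives $\|f-Pf\|_*\lesssim(\rho/\Lambda)\|f\|$. We apply the lower bound in (14) to $f$ and the upper bound to $f-Pf$. For large $C_1$, this yields

$$
\rho^2\|f\|^2\lesssim\sum_{z\text{ small}}(f,Pz)^2\qquad\text{for }f\in\mathcal F .
$$

Now sum over an orthonormal basis of $\mathcal F$. The Faber–Krahn inequality gives $\|z\|_{L^1}^2\lesssim|\operatorname{supp}z|^{1+2/d}\|\nabla z\|^2$. Therefore

$$
\rho^{2-d}\lesssim\sum_{z\text{ small}}\|Pz\|^2
\le\Big(\frac\Lambda\rho\Big)^d\sum_{z\text{ small}}\|z\|_{L^1}^2
\lesssim\rho^{2-d}\,\frac{\kappa k}\Lambda .
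$$

This is impossible for large $C_1$, which proves the claim.

Values of $\rho$ that differ by a factor of at least $\Lambda^{a+1}$ have disjoint sets of medium columns. By the claim and (14), at most $Ck$ such values are admissible. Thus $\min\{1,\sqrt{\Delta t}\}/h\le32\Lambda^{Ck}$. The theorem follows because $h$ is comparable to $N^{-1/d}$. ∎

For a fixed time step, a scaling with $O(N)$ entries therefore leaves a condition number that grows like a power of $N$. A polylogarithmic condition number requires at least a constant times $N\log N/\log\log N$ entries.

### 6.2. Meshes with large angles

**Theorem 6.2.** *There are arbitrarily large $N$ with the following property. For all $\Delta t>0$ and $\kappa_0\ge1$, there is a planar polygon with a mesh of $N$ triangles on which every scaling with $\kappa_Z(M+\Delta t\,A)\le\kappa_0$ satisfies*

$$
\operatorname{nnz}(Z)\ge N^{3/2}/60 .
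$$

*Proof.* Fix $m\ge2$ and let $\epsilon>0$. For $0\le t\le m+1$ and $0\le j\le3m+1-t$, define

$$
p_{t,j}=\Big(j+\tfrac t2,\ \big(j+\tfrac t2\big)^2+t\big(\tfrac14+\epsilon\big)\Big).
$$

Then move the points $p_{0,j}$ with $m<j\le2m$ down by one, and move the whole row $t=m+1$ up by one. The mesh consists of the triangles

$$
(p_{t-1,j},\,p_{t-1,j+1},\,p_{t,j})\qquad\text{and}\qquad(p_{t,j},\,p_{t,j+1},\,p_{t-1,j+1}).
$$

In the first type, the third vertex lies vertically above the midpoint of the other two. In the second type, it lies below that midpoint by at least $\frac12$. The triangles therefore fill the strips between consecutive rows without overlap. Their number is $N\le6(m+1)^2$. The boundary vertices are the first and last rows and the endpoints of each row.

Call a triangle *flat* if this vertical distance equals $\epsilon$. The flat triangles are those of the first type with $2\le t\le m$, and those with $t=1$ and $j\notin[m,2m]$. All other triangles remain nondegenerate as $\epsilon\to0$. On a flat triangle, the area is $\epsilon/2$ and the vertical derivative of $u\in V^h$ is

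$$
\epsilon^{-1}\Big(u_{t,j}-\tfrac12(u_{t-1,j}+u_{t-1,j+1})\Big).
$$

Let $\mathcal K$ be the space of nodal vectors for which all these derivatives vanish. It does not depend on $\epsilon$. Every interior vertex belongs to a triangle of the second type, so $M$ is bounded below uniformly in $\epsilon$. With constants that may depend on $m$ and $\Delta t$ but not on $\epsilon\le1$, we obtain

$$
u^TSu\ge c\big(|u|^2+\epsilon^{-1}\operatorname{dist}(u,\mathcal K)^2\big)\ \text{ for all }u,\qquad
u^TSu\le C|u|^2\ \text{ for }u\in\mathcal K . \tag{15}
$$

A vector in $\mathcal K$ is determined by the values $u_{1,m},\dots,u_{1,2m}$. These can be chosen freely, since repeated averaging reaches only the indices $m-t+1\le j\le2m$ in row $t\le m$, and these are interior. Hence $\dim\mathcal K=m+1$.

For $0\ne u\in\mathcal K$ and $1\le t\le m$, the polynomial

$$
\sum_ju_{t,j}\xi^j=\Big(\frac{1+\xi^{-1}}2\Big)^{t-1}\sum_ju_{1,j}\xi^j
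$$

is nonzero and vanishes at $\xi=-1$ to order at least $t-1$. By Descartes' rule of signs, it has at least $t$ nonzero coefficients. Thus every nonzero vector in $\mathcal K$ has at least $m(m+1)/2$ nonzero entries.

Suppose that, along a sequence $\epsilon\to0$, there are scalings with

$$
S^{-1}\le Z_\epsilon Z_\epsilon^T\le\kappa_0S^{-1},\qquad \operatorname{nnz}(Z_\epsilon)<\tfrac12m(m+1)^2 .
$$

After deleting or adding zero columns, all $Z_\epsilon$ have the same size. Each column satisfies $z^TSz\le\kappa_0$. By (15), a subsequence converges to a matrix $Z$ whose columns lie in $\mathcal K$, and $Z$ obeys the same bound on its nonzero entries.

For $0\ne u\in\mathcal K$, we have

$$
|Z_\epsilon^Tu|^2\ge u^TS^{-1}u\ge\frac{|u|^4}{u^TSu}\ge c|u|^2 .
$$

Hence the columns of $Z$ span $\mathcal K$, and $\operatorname{nnz}(Z)\ge\frac12m(m+1)^2$. This is a contradiction. Since $\frac12m(m+1)^2\ge N^{3/2}/60$, every sufficiently small $\epsilon$ gives the required mesh. ∎

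**Remark 6.1.** The exponent $3/2$ is sharp in the plane. The orthogonalization in the proof of Lemma 3.4 applies to any symmetric positive definite matrix. Order the vertices by recursive planar separators [25], with each separator preceding its pieces. Each vertex then lies in the supports of $O(\sqrt n)$ of the resulting vectors. This gives a scaling with $O(N^{3/2})$ entries and $\kappa_Z(S)=1$ on every planar mesh.

## 7. Conclusions

Under a maximum angle condition in the metric $\mathbb D^{-1}$, one scaling with $O(N\log^2N)$ entries reduces the condition number of the implicit Euler system to $O(\log^2N)$, whatever the aspect ratios, the grading and the time step (Theorem 4.1). The same scaling serves the coupled stages of every RK method whose matrix has eigenvalues with positive real parts (Theorem 5.1). A scaling with larger logarithmic exponents can be built from polylogarithmically many discrete Dirichlet problems (Theorem 4.2).

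The sparsity cannot be improved by more than logarithmic factors (Theorem 6.1). Without the angle condition, the worst-case number of entries in the plane rises to order $N^{3/2}$ (Theorem 6.2). Thin elements are therefore no obstacle to a good sparse scaling, whereas large angles can be.

These results concern conditioning and do not improve the running time of known solvers. The construction calls such a solver, its constants are large, and it has not been tested numerically. It remains open whether $Z$ can be taken square, and whether a bounded condition number can be reached with $N\log^{O(1)}N$ entries.
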